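# Strong Convergence without Hybrid Steps in Convex Polynomial Vector Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract**
In a real Hilbert space, the proximal point and steepest descent methods for convex vector optimization may converge only weakly, and hybrid projection steps have been introduced to force strong convergence. We prove that no modification is needed when the objective is a continuous cone-convex polynomial and the ordering cone in $\mathbb R^m$ is semialgebraic. This covers the Pareto, Lorentz and Loewner orders. The proximal method with bounded parameters and the Armijo steepest descent method then converge strongly to a weakly efficient solution if and only if some point is at least as good as every iterate. No compactness, error bound or constraint qualification is assumed. The proof rests on a displacement estimate whose constant depends only on the cone and the degree. The hypothesis on the cone cannot be dropped: for the exponential cone in $\mathbb R^3$ we construct a quadratic problem on which the proximal method, with suitable bounded parameters, converges weakly but not strongly.

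**Keywords** Proximal method · Vector optimization · Strong convergence · Semialgebraic cones

**Mathematics Subject Classification** 90C25 · 90C29 · 90C48 · 14P10

## 1 Introduction

Let $K\subset\mathbb R^m$ be a closed convex pointed cone with nonempty interior. Write $z\preceq z'$ if $z'-z\in K$, and $z\prec z'$ if $z'-z\in\operatorname{int}K$. This paper concerns the problem

$$\min{}_K\ F(x)\qquad\text{subject to}\quad x\in\mathscr H,\tag{1}$$

where $\mathscr H$ is a real Hilbert space and $F:\mathscr H\to\mathbb R^m$ is continuous and $K$-convex. A point $x^*$ is weakly efficient if no $x$ satisfies $F(x)\prec F(x^*)$.

The basic methods for (1) are the steepest descent method [12, 14] and the proximal point method of Bonnel, Iusem and Svaiter [6]. In infinite dimension, the general convergence theorems for methods of this kind give weak convergence. The same is true of the multiobjective gradient flow [1] and of its recent accelerated versions [19].

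This limitation is inherited from the scalar case. The proximal point method converges weakly [22], and the examples of Baillon [2] and Güler [16] show that strong convergence can fail; see also [3, 17]. There are two classical responses.

The first is to change the method. Solodov and Svaiter [23] added a projection onto two halfspaces. Iusem, Melo and Serra [18] extended this hybrid scheme to (1), and Boţ and Sonntag [7] used Tikhonov regularization instead.

The second is to find the problems on which the original method already converges strongly. Bruck [9] did so for gradient flows of even functions, and Brézis and Lions [8] for the proximal method. Gripenberg [15] weakened evenness to an inequality between $f(x)$ and $f(-cx)$. In particular, a scalar convex quadratic never needs a hybrid step.

These symmetry arguments do not carry over to (1). At a weakly efficient point, only some combination of the gradients has to vanish. The remaining linear terms can make the sublevel sets far from symmetric. We are not aware of an earlier strong convergence theorem for the unmodified methods that covers all pairs of convex quadratic objectives.

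We show that, for polynomial objectives, the answer depends on the ordering cone.

- If $K$ is semialgebraic and $F$ is a polynomial, then the unmodified methods converge strongly to a weakly efficient solution under the usual lower boundedness assumption, which is also necessary (Theorem 4.2). The proximal parameters are only required to be bounded. The result holds for larger classes of cones and objectives, which we call ramp-free and balanced.

- In the same setting, the proximal iterates satisfy
$$\|x^n-x^l\|^2\le\Gamma\big(\|x^l-z\|^2-\|x^n-z\|^2\big),\qquad l\le n,\tag{2}$$
for every $z$ that is at least as good as all the iterates. The constant $\Gamma$ depends only on $K$ and on the degree of $F$. It is independent of the space, the coefficients and the proximal parameters.

- If $K$ is the exponential cone in $\mathbb R^3$, then strong convergence can fail for a quadratic $F$ (Theorem 5.1). This has no analogue for $m\le2$, where every cone is polyhedral.

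An inequality of the form (2) was proved by Kirchheim, Kopecká and Müller [20] for products of projections onto finitely many subspaces of finite dimension or codimension. The view of descent methods as successive projections onto sublevel sets comes from the theory of self-contracted curves [5, 11], whose length bounds depend on the dimension. Our proof uses the dimension of the *objective* space instead. We show that if (2) fails for every $\Gamma$, then the pairing between $K$ and its dual contains a certain linear pattern, a ramp. We then show that semialgebraic cones contain no long ramps. The second step combines Ramsey's theorem with a dominant monomial argument, in the spirit of Bukh and Matoušek [10].

Section 2 fixes the notation and introduces the two classes just mentioned. Section 3 states the methods. Section 4 contains the convergence analysis, with the technical results first and the main theorems last. Section 5 gives the counterexample, and Section 6 concludes.

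## 2 Notation and Preliminary Results

The dual cone of $K$ is $K^*:=\{w\mid\langle w,z\rangle\ge0\ \ \forall z\in K\}$. Thus $z\preceq z'$ if and only if $\langle w,z'-z\rangle\ge0$ for all $w\in K^*$, and $F$ is $K$-convex if and only if $\langle w,F(\cdot)\rangle$ is convex for all $w\in K^*$. As in [18], we fix a compact set $C\subset K^*\setminus\{0\}$ whose convex hull generates $K^*$, and put

$$\psi_\xi(u):=\max_{w\in C}\langle w,F(u)-\xi\rangle,\qquad\xi\in\mathbb R^m.$$

A polynomial of degree at most $d$ is a sum of maps $x\mapsto B_j(x,\dots,x)$, $0\le j\le d$, where $B_j$ is bounded and $j$-linear. A subset of a Euclidean space is semialgebraic if it is a finite Boolean combination of sets defined by polynomial inequalities. Polyhedral cones, Lorentz cones and cones of positive semidefinite matrices are semialgebraic.

We use two classical theorems. By the Tarski–Seidenberg theorem [4], a set defined from semialgebraic sets by a first-order formula is semialgebraic. By Ramsey's theorem [13], if the $q$-element subsets of a sufficiently large finite set are given two colors, then some subset of any prescribed size has all its $q$-element subsets of the same color.

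**Definition 2.1** The map $F$ is *balanced*, with constants $\kappa\ge1$ and $\sigma>0$, if for every $z\in\mathscr H$ there is a linear map $L$ such that $P(h):=F(z+h)-F(z)-Lh$ satisfies

$$0\preceq P(th)\preceq\kappa|t|^{1+\sigma}P(h),\qquad\forall h\in\mathscr H,\ \forall t\in[-1,1].\tag{3}$$

**Lemma 2.1** *Every $K$-convex polynomial of degree at most $d$ is balanced, with $\sigma=1$ and with $\kappa$ depending only on $d$.*

*Proof* Take $L=F'(z)$ and $w\in K^*$. The function $\varphi(t):=\langle w,P(th)\rangle$ is a convex polynomial with $\varphi(0)=\varphi'(0)=0$. Hence $\varphi\ge0$ and $\max_{[0,1]}|\varphi|=\varphi(1)$. By the equivalence of norms on polynomials of degree at most $d$, the absolute values of its coefficients add up to at most $\kappa\varphi(1)$. So $\varphi(t)\le\kappa t^2\varphi(1)$ for $|t|\le1$. □

**Remark 2.1** Sums of balanced maps are balanced. For $K=\mathbb R^m_+$, it suffices to check (3) componentwise. A component $g(Ax)$ is balanced if $A$ is any bounded linear operator and $g$ is strongly convex with Lipschitz gradient, since $P(h)$ is then comparable to $\|Ah\|^2$. A component $\|Ax-b\|_{L^p}^p$ with $1<p<\infty$ is balanced with $\sigma=\min\{p,2\}-1$. This follows because $|a+h|^p-|a|^p-p|a|^{p-2}ah$ is comparable to $h^2(|a|+|h|)^{p-2}$ for real $a$ and $h$.

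**Definition 2.2** An *$(N,\varepsilon)$-ramp* in $K$ consists of $w_1,\dots,w_N\in K^*$ and $\delta_1,\dots,\delta_N\in K$ such that

$$|\langle w_k,\delta_n\rangle-(n-k)|\le\varepsilon,\qquad1\le k\le n\le N.$$

The cone $K$ is *ramp-free* if it has no $(N,\varepsilon)$-ramp for some $N$ and some $\varepsilon>0$.

No upper bound is imposed on $\langle w_k,\delta_n\rangle$ for $k>n$. An example of a cone that is not ramp-free is the exponential cone

$$K_{\exp}:=\operatorname{cl}\{(a,b,c)\mid a>0,\ c\ge a\exp(-b/a)\}.$$

Indeed, put $\delta(\tau):=(1,\tau,\exp(-\tau))\in K_{\exp}$ and $w(\theta):=(-1-\theta,1,\exp\theta)$. Then

$$\langle w(\theta),\delta(\tau)\rangle=\tau-\theta-1+\exp(\theta-\tau)\ge0,\tag{4}$$

with equality for $\tau=\theta$. It follows that $w(\theta)\in K_{\exp}^*$, and that the vectors $\varepsilon\,w(k/\varepsilon)$ and $\delta(n/\varepsilon)$ form an $(N,\varepsilon)$-ramp.

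## 3 Descent Methods without Hybrid Steps

We consider three methods. Each starts from some $x^0\in\mathscr H$. We write

$$S_k:=\{x\in\mathscr H\mid F(x)\preceq F(x^k)\},$$

and $\{\alpha_k\}$ denotes a bounded sequence of positive numbers.

**Vector Proximal Point Method (VPPM)** [6]. Choose a unit vector $e^k\in\operatorname{int}K$. Let $x^{k+1}$ be any weakly efficient point of $F(x)+\frac{\alpha_k}2\|x-x^k\|^2e^k$ on $S_k$.

**Unconstrained Proximal Point Method (UPPM).** Set

$$x^{k+1}:=\arg\min_{u\in\mathscr H}\ \psi_{F(x^k)}(u)+\frac{\alpha_k}2\|u-x^k\|^2.$$

**Steepest Descent Method (SDM)** [12, 14]. Here $F$ is continuously differentiable and $\beta\in(0,1)$ is fixed. Let $d^k$ minimize $\max_{w\in C}\langle w,F'(x^k)d\rangle+\frac12\|d\|^2$. Set $x^{k+1}:=x^k+t_kd^k$, where $t_k$ is the largest $t\in\{1,\frac12,\frac14,\dots\}$ such that

$$F(x^k+td^k)\preceq F(x^k)+\beta tF'(x^k)d^k.$$

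UPPM is what remains of the method of [18] when its projection step is deleted and the proximal point is accepted as the next iterate. For SDM, the minimax theorem gives $\bar w_k\in\operatorname{conv}C$ such that

$$d^k=-F'(x^k)^*\bar w_k,\qquad\max_{w\in C}\langle w,F'(x^k)d^k\rangle=-\|d^k\|^2.\tag{5}$$

The following assumption is the counterpart of (A1) in [18]. It follows from the completeness assumption of [6].

**(A)** The set $S:=\bigcap_kS_k$ is nonempty.

The first lemma says that each step is an exact or approximate projection onto the new sublevel set.

**Lemma 3.1** *For each of the three methods and each $k\ge1$, we have $F(x^k)\preceq F(x^{k-1})$ and*

$$\langle x^{k-1}-x^k,y-x^k\rangle\le\varepsilon_k,\qquad\forall y\in S_k.\tag{6}$$

*Here $\varepsilon_k=0$ for VPPM and UPPM, and $\varepsilon_k=\|x^k-x^{k-1}\|^2$ for SDM. Under* (A), $\sum_k\varepsilon_k<\infty$.

*Proof* Descent is built into VPPM, and follows from (5) for SDM. For UPPM, comparison with $u=x^{k-1}$ gives $\psi_{F(x^{k-1})}(x^k)\le0$.

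In either proximal method, a point of $S_k$ that is closer to $x^{k-1}$ than $x^k$ would be strictly better than $x^k$ in the subproblem. So $x^k$ is the projection of $x^{k-1}$ onto $S_k$, and (6) holds with $\varepsilon_k=0$.

For SDM, (5) and convexity give

$$\langle d^k,y-x^k\rangle\ge\langle\bar w_k,F(x^k)-F(y)\rangle,\qquad\forall y\in\mathscr H.\tag{7}$$

The right-hand side is nonnegative on $S_{k+1}$, which yields (6). Finally, for a fixed $w\in C$, we have $\beta\varepsilon_{k+1}\le\beta t_k\|d^k\|^2\le\langle w,F(x^k)-F(x^{k+1})\rangle$. This is summable under (A). □

**Lemma 3.2** *If a sequence generated by one of the three methods converges strongly, then its limit $x^*$ is weakly efficient.*

*Proof* Suppose that $b:=F(x^*)-F(y)\in\operatorname{int}K$, and put $b_0:=\min_{w\in C}\langle w,b\rangle>0$. Note that $F(x^*)\preceq F(x^k)$ for all $k$.

For the proximal methods, let $u:=x^{k+1}+t(y-x^{k+1})$ with $t\in(0,1)$. Then $F(u)\preceq F(x^{k+1})-tb$. Replacing $x^{k+1}$ by $u$ changes $\frac{\alpha_k}2\|\cdot-x^k\|^2$ by $tr$, where

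$$r=\alpha_k\Big(\langle x^{k+1}-x^k,y-x^{k+1}\rangle+\frac t2\|y-x^{k+1}\|^2\Big).$$

For large $k$ and small $t$, we have $re^k\prec b$ and $r<b_0$. This contradicts the choice of $x^{k+1}$.

For SDM, (7) gives $\langle d^k,y-x^k\rangle\ge b_0$. So $\|d^k\|$ is bounded away from zero, and hence $t_k\to0$. By (5), $\{d^k\}$ is bounded. The continuity of $F'$ at $x^*$ then gives

$$F(x^k+2t_kd^k)=F(x^k)+2t_kF'(x^k)d^k+o(t_k).$$

By (5), the step $2t_k$ passes the line search for large $k$, a contradiction. □

## 4 Convergence Analysis

This section has three parts. The first shows that semialgebraic cones are ramp-free. The second proves an abstract form of (2) for ramp-free cones. The third applies it to the methods.

### 4.1 Semialgebraic Cones Are Ramp-Free

We first show that, along a subsequence, pairings can be expanded without cancellation.

**Lemma 4.1** *For all integers $d\ge0$ and $a\ge1$ there are numbers $N(d,a)$ and $c(d)$ with the following property. Let $r_k,\delta_k\in\mathbb R^m$ be given for at least $N(d,a)$ indices $k$, and let the $r_k$ span a space of dimension at most $d$. Then there are a set $A$ of $a$ indices, vectors $\beta_1,\dots,\beta_d$ and scalars $\alpha_{ki}$ such that*

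$$r_k=\sum_i\alpha_{ki}\beta_i\quad(k\in A),\qquad\sum_i|\alpha_{ki}\langle\beta_i,\delta_n\rangle|\le c(d)\,|\langle r_k,\delta_n\rangle|\quad(k<n\text{ in }A).$$

*Proof* We use induction on $d$, the case $d=0$ being trivial. Put $R_{kn}:=\langle r_k,\delta_n\rangle$ and $\Lambda:=(d+1)!$. By Ramsey's theorem, we may pass to a subset of indices, as large as we wish, with two properties. First, the $R_{kn}$ with $k<n$ are all zero or all nonzero. Second, the inequality

$$|R_{jn}R_{kl}|\le\Lambda|R_{jl}R_{kn}|\tag{8}$$

holds for all quadruples $j<k<n<l$ or for none.

Suppose that the $R_{kn}$ are zero. The spaces $E_k:=\operatorname{span}\{r_j\mid j\le k\}$ increase at most $d$ times, so they coincide for some $a+1$ successive indices $k_0<\dots<k_a$. Take $A=\{k_1,\dots,k_a\}$, and let the $\beta_i$ span $E_{k_0}$. Then $\langle\beta_i,\delta_n\rangle=0$ for all $n\in A$.

Suppose that they are nonzero. Consider a square submatrix of order $d+1$ whose row indices all precede its column indices. If (8) always failed, then undoing an inversion of a permutation would multiply the modulus of the corresponding term of the determinant by more than $\Lambda$. The diagonal term would exceed the sum of all the others in modulus. This is impossible, since the rank is at most $d$. So (8) always holds.

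Let $j$ and $l$ be the first and last indices. For the other indices put $r_k':=r_k-(R_{kl}/R_{jl})r_j$. These vectors are orthogonal to $\delta_l$, whereas $r_j$ is not, so they span a space of dimension at most $d-1$. For $k<n$, (8) gives

$$|(R_{kl}/R_{jl})\langle r_j,\delta_n\rangle|\le\Lambda|R_{kn}|,\qquad|\langle r_k',\delta_n\rangle|\le(1+\Lambda)|R_{kn}|.$$

Apply the induction hypothesis to the $r'_k$ and add $\beta_d:=r_j$. □

**Proposition 4.1** *If $K$ is semialgebraic, then it is ramp-free.*

*Proof* For $u,v,\beta_1,\dots,\beta_m\in\mathbb R^m$ and $\rho\in(0,\infty)^m$, define

$$g(\rho):=\inf\{\langle v,\delta\rangle\mid\delta\in K,\ \langle u,\delta\rangle=1,\ |\langle\beta_i,\delta\rangle|\le\rho_i\ \ \forall i\}.$$

The set of all $(u,v,\beta,\rho,y)$ with $y=g(\rho)\in\mathbb R$ is semialgebraic. Hence it is described by the signs of finitely many polynomials. Fix $(u,v,\beta)$, and let $p(\rho,y)$ be the product of those polynomials that do not become identically zero. The graph of $g$ has empty interior, so $p$ vanishes on it. The degree of $p$ is at most some $q$ that depends only on $K$.

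Write $p(\rho,y)=\sum_\tau\rho^\tau p_\tau(y)$, where the sum is over the multi-indices $\tau$ with $p_\tau\ne0$. Let $Z$ be the set of real parts of the complex roots of all the $p_\tau$. It has at most $z_0:=q(q+1)^m$ elements.

Fix $N\ge N(m,2z_0+2)+1$, and suppose that $K$ has an $(N,\varepsilon)$-ramp for arbitrarily small $\varepsilon$. In what follows, the constants in $O(\cdot)$ do not depend on $\varepsilon$. Put

$$u:=w_1-w_2,\qquad v:=w_1+u,\qquad r_k:=w_k-v+ku.$$

After multiplying each $\delta_n$ by a factor $1+O(\varepsilon)$, we have

$$\langle u,\delta_n\rangle=1,\qquad\langle v,\delta_n\rangle=n+O(\varepsilon),\qquad\langle r_k,\delta_n\rangle=O(\varepsilon),\qquad2\le k\le n\le N.$$

Apply Lemma 4.1 to the indices $2,\dots,N$. This gives vectors $\beta_i$ and a set $A$ of $2z_0+2$ indices.

Let $k<n$ belong to $A$. Choose positive numbers $\rho_i^0\ge|\langle\beta_i,\delta_n\rangle|$ with $\sum_i|\alpha_{ki}|\rho_i^0=O(\varepsilon)$, and let

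$$B:=\prod_i\,[\rho_i^0,\varepsilon^{-1/2}\rho_i^0].$$

For $\rho\in B$, the vector $\delta_n$ is feasible in the definition of $g(\rho)$. Every feasible $\delta$ satisfies $0\le\langle w_k,\delta\rangle=\langle v,\delta\rangle-k+O(\varepsilon^{1/2})$. Therefore

$$k-O(\varepsilon^{1/2})\le g(\rho)\le n+O(\varepsilon),\qquad\forall\rho\in B.\tag{9}$$

Let $\|p_\tau\|$ be the largest absolute value of a coefficient of $p_\tau$, and put $\Lambda:=\exp\sqrt{\log(1/\varepsilon)}$. In logarithmic coordinates, $B$ is a cube of side $\frac12\log(1/\varepsilon)$. The points at which two given numbers $\|p_\tau\|\rho^\tau$ are within a factor $\Lambda$ of each other lie in a slab of width at most $2\log\Lambda$. The number of such slabs is bounded, so they do not cover the cube when $\varepsilon$ is small.

Hence there is $\rho\in B$ at which one number $\|p_\tau\|\rho^\tau$ exceeds each of the others by a factor $\Lambda$. For this $\tau$ and for $y=g(\rho)\in[0,N+1]$, the equation $p(\rho,y)=0$ gives

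$$|p_\tau(y)|=O(1/\Lambda)\,\|p_\tau\|.$$

On the other hand, write $p_\tau(y)=c\prod_j(y-\zeta_j)$, so that $\|p_\tau\|\le|c|\prod_j(1+|\zeta_j|)$. If $|y-\zeta_j|\ge1/4$ for all $j$, then $|p_\tau(y)|/\|p_\tau\|$ is bounded below by a positive constant that depends only on $q$ and $N$. For small $\varepsilon$, some root is therefore within $1/4$ of $y$.

By (9), $Z$ meets the interval $(k-\frac12,n+\frac12)$. Splitting $A$ into $z_0+1$ pairs of successive elements gives $z_0+1$ disjoint intervals of this kind. This is a contradiction. □

### 4.2 A Displacement Estimate for Chains

**Definition 4.1** Let $\gamma:(0,1)\to(0,\infty)$. A *$\gamma$-chain* consists of points $x_0,\dots,x_N$ of a Hilbert space, together with $w_k\in K^*$, $\delta_k\in K$ and $\lambda_k>0$ for $1\le k\le N$, subject to the following conditions. With $D(s,t):=\|x_s-x_t\|^2$, we have $D(k-1,k)\le\lambda_k$ and

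$$|D(k-1,n)-D(k,n)-\langle w_k,\delta_n\rangle|\le\eta\langle w_k,\delta_n\rangle+\gamma(\eta)\lambda_k\tag{10}$$

for all $k\le n$ and all $\eta\in(0,1)$.

For an interval of integers $I=(s,t]$, we write $D(I):=D(s,t)$ and $w(I):=\sum_{k\in I}w_k$. Sums of scalar weights, such as $\lambda(I)$, are denoted in the same way. We also set $\delta_0:=0$.

**Proposition 4.2** *If $K$ is ramp-free, then there is $\Gamma=\Gamma(K,\gamma)$ such that $D(I)\le\Gamma\lambda(I)$ for every interval $I$ of every $\gamma$-chain.*

The proof is by contradiction and occupies the rest of this subsection. Suppose that $K$ is ramp-free and that there are $\gamma$-chains, indexed by $\nu\in\mathbb N$, with

$$\Gamma_\nu:=\max_I\frac{D(I)}{\lambda(I)}\to\infty.$$

From now on, indices, intervals and weights depend on $\nu$. We fix a free ultrafilter $\mathcal U$ on $\mathbb N$. The symbols $\lim$, $o$ and $O$ refer to $\mathcal U$, and a statement only has to hold for all $\nu$ in some member of $\mathcal U$.

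A *gauge* is a family of weights $\mu_k\ge\Gamma_\nu\lambda_k$. Choose $\eta_\nu\to0$ so slowly that $\gamma(\eta_\nu)/\Gamma_\nu\to0$. Summing (10), we find $\epsilon_\nu\to0$ such that every gauge satisfies

$$D(I)\le\mu(I),\qquad D(k-1,k)\le\epsilon_\nu\mu_k,\tag{11}$$

and, for $s\le t\le n$,

$$|D(s,n)-D(t,n)-\langle w(s,t],\delta_n\rangle|\le\epsilon_\nu\big(\langle w(s,t],\delta_n\rangle+\mu(s,t]\big).$$

These inequalities imply $\langle w(s,t],\delta_n\rangle=O(\mu(s,n])$, and hence

$$\langle w(s,t],\delta_n\rangle=D(s,n)-D(t,n)+o(\mu(s,n]),\qquad s\le t\le n.\tag{12}$$

We may multiply $D$, the vectors $w_k$ and the weights by a common positive number. So we may normalize $\mu(I)=1$ for any one interval $I$.

Call an interval $I$ *heavy* for $\mu$ if $\lim D(I)/\mu(I)>0$. By the definition of $\Gamma_\nu$, the gauge $\mu=\Gamma_\nu\lambda$ has a heavy interval.

Every heavy interval $(s,T]$ has a heavy *final part* $(s',T]$, by which we mean that

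$$D(s',T)\ge\tfrac14D(s,T),\qquad D(s,t)\ge\tfrac15D(s,T)\quad\text{for all }t\in[s',T].\tag{13}$$

To see this, let $s'$ be the last index in $[s,T]$ with $D(s,s')<\frac14D(s,T)$. Then use the triangle inequality, together with the second inequality of (11) when $t=s'$.

The absence of ramps is used only in the next lemma.

**Lemma 4.2** *For any gauge $\mu$, every heavy interval $I$ contains a heavy interval $J$ with $\mu(J)=o(\mu(I))$.*

*Proof* Let $I=(s,T]$ and $\mu(I)=1$, and suppose that there is no such $J$.

*Step 1: a limit curve.* For every $\theta>0$ there is $\omega>0$ such that all intervals $J\subset I$ with $\mu(J)\le\omega$ satisfy $D(J)\le\theta\mu(J)$. Otherwise, for each $j$, the set $A_j$ of those $\nu$ for which this fails with $\omega=1/j$ belongs to $\mathcal U$. For each $\nu$, choose a violating interval for the largest $j\le\nu$ with $\nu\in A_j$. This gives a heavy $J$ with $\mu(J)=o(1)$, contrary to our assumption.

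For $u\in[0,1]$, let $n(u)$ be the largest index in $[s,T]$ with $\mu(s,n(u)]\le u$. Define the pseudometric

$$d(u,v):=\lim\|x_{n(u)}-x_{n(v)}\|.$$

If $n(u)<n(v)$, then $\mu(n(u)+1,n(v)]\le v-u$. Single steps have length $o(1)$ by (11). Hence

$$d(u,v)^2\le|u-v|,\qquad d(u,v)^2\le\theta|u-v|\quad\text{if }|u-v|\le\omega.\tag{14}$$

Also $d(0,1)>0$, because $I$ is heavy. For $u\le u'\le v$, (12) gives

$$G(u,u';v):=d(u,v)^2-d(u',v)^2=\lim\langle w(n(u),n(u')],\delta_{n(v)}\rangle\ge0.\tag{15}$$

In particular, $d(u',v)\le d(u,v)$.

*Step 2: an arc of finite length.* Call a matrix $[G(u_i,u_i';v_j)]_{i,j}$ admissible if $\max_iu_i'\le\min_jv_j$. By (15), its rank is at most $m$. Let $M$ be a nonsingular admissible matrix of the largest possible order. This order is positive, since $G(0,1;1)>0$.

Put $q:=\max_iu_i'$. Then $d(0,q)>0$, since otherwise $M=0$. Choose $p<q$ with $d(p,q)$ positive and small. Replace each $u_i$ and $u_i'$ by its minimum with $p$. This moves each of these points by at most $2d(p,q)$ in the pseudometric, so $M$ remains nonsingular.

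For $p\le u\le u'\le v\le q$, border $M$ with the row $(u,u')$ and the column $v$. The result is admissible, hence singular. Therefore

$$G(u,u';v)=\sum_{i,j}G(u,u';v_j)\,(M^{-1})_{ji}\,G(u_i,u_i';v).$$

The interval function $a(u,u'):=\sum_jG(u,u';v_j)$ is nonnegative, additive and continuous. Each $G(u_i,u_i';\cdot)$ is $4$-Lipschitz for $d$, and $G(u,u';u')=d(u,u')^2$. So there is a constant $c$ such that

$$G(u,u';v)\le d(u,u')^2+c\,a(u,u')\,d(u',v).$$

Sum this over the pieces of a partition $u=y_0<\dots<y_l=v$ of an interval $[u,v]\subset[p,q]$. We get

$$d(u,v)^2\le\sum_id(y_{i-1},y_i)^2+c\,a(u,v)\,d(u,v).$$

By (14), the sum tends to zero with the mesh. Hence $d(u,v)\le c\,a(u,v)$. The arc $[p,q]$ thus has finite positive length for $d$, and arclength is continuous on it.

*Step 3: a ramp.* Fix an integer $N$ and $\zeta>0$. Take a partition of $[p,q]$ whose chords add up to at least $1-\zeta$ times the length. Some piece of positive length has a chord at least $1-\zeta$ times its length. Divide this piece by points $y_0<\dots<y_N$ into arcs of equal length $h$. Then

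$$(j-i)h-\zeta Nh\le d(y_i,y_j)\le(j-i)h,\qquad i\le j.$$

For small $\zeta$ and $k\le n$, the number $G(y_{k-1},y_k;y_n)/(2h^2)$ is therefore as close as we wish to $n-k+\frac12$. By (15), a suitable $\nu$ gives an $(N,1)$-ramp in $K$.

Keep only the indices divisible by an integer $l$, and divide the vectors $w_k$ by $l$. This gives a $(\lfloor N/l\rfloor,1/l)$-ramp. Since $N$ and $l$ are arbitrary, $K$ is not ramp-free, a contradiction. □

The next lemma shows that each passage to a smaller scale uses up one more dimension of $\mathbb R^m$.

**Lemma 4.3** *Let $r\ge0$, and let $I$ be heavy for a gauge $\mu$. Then there are intervals $J_1,\dots,J_r\subset I$, positive numbers $\rho_i\ge\mu(J_i)$ and indices $n_1,\dots,n_r\in I$ such that the matrix*

$$\big[\lim\langle w(J_i),\delta_{n_j}\rangle/\rho_i\big]_{i,j=1}^r$$

*has finite entries and is nonsingular.*

*Proof* The case $r=0$ is empty. Assume the statement for $r$ and for all gauges. Let $I=(s_0,T]$, $\mu(I)=1$ and $\Delta:=\lim D(I)\in(0,1]$.

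*Step 1: a larger gauge.* Put $\pi_k:=\langle w_k,\delta_T\rangle$ for $k\in I$, and $\pi_k:=0$ otherwise. Then $\mu':=\mu+\pi$ is a gauge. By (12), $\pi(s,T]=D(s,T)+o(1)$ for $s\in[s_0,T]$. In particular, $\lim\mu'(I)\le2$.

Let $(s_1,T]$ be a final part of $I$, and put $c:=\Delta/32$. Then

$$\lim\big(\pi(s_1,T]-c\mu'(s_1,T]\big)\ge\Delta/8.$$

Let $s\in[s_1,T]$ minimize $\pi(s_1,s]-c\mu'(s_1,s]$. By minimality,

$$\pi(s,t]\ge c\,\mu'(s,t],\qquad\forall t\in[s,T].\tag{16}$$

The minimum value is nonpositive, so $\lim D(s,T)=\lim\pi(s,T]\ge\Delta/8$. Thus $\lim D(s,T)/\mu'(s,T]\ge\Delta/16$.

*Step 2: a smaller scale.* Put $\zeta:=c\Delta/20$, which is less than $\Delta/16$. Let $t_1\le T$ be the first index after $s$ with $D(s,t_1)\ge\zeta\mu'(s,t_1]$. The interval $(s,t_1]$ is heavy for $\mu'$.

Apply Lemma 4.2 to a final part of $(s,t_1]$. This gives an interval $J=(t,t']$ that is heavy for $\mu'$, with $\mu'(J)=o(\mu'(s,t_1])$. By (11) and (13),

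$$\mu'(s,t]\ge D(s,t)\ge\tfrac15\zeta\mu'(s,t_1].$$

Since $s<t<t_1$, we conclude that

$$\mu'(J)=o(\mu'(s,t]),\qquad D(s,t)\le\zeta\mu'(s,t].\tag{17}$$

Apply the induction hypothesis to $J$ and $\mu'$. Let $J_i$, $\rho_i$ and $n_j$ be the resulting data, and let $M$ be their limit matrix.

*Step 3: one more row and column.* Add the column index $T$. Its entries $\lim\pi(J_i)/\rho_i$ lie in $[0,1]$, because $\rho_i\ge\mu'(J_i)$. Denote this column by $b$.

There are two candidates for the new row, namely $J^0:=(s_0,t]$ and $J^1:=(s,t]$. We normalize $J^l$ by $\mu'(J^l)$. By (17), $D(t,n_j)\le\mu'(J)=o(\mu'(J^l))$. So (12) and the triangle inequality give

$$\langle w(J^l),\delta_{n_j}\rangle=D(J^l)+o(\mu'(J^l)),\qquad j=1,\dots,r.$$

The new row is thus $(a_l,\dots,a_l,b_l)$, where

$$a_l:=\lim\frac{D(J^l)}{\mu'(J^l)},\qquad b_l:=\lim\frac{\pi(J^l)}{\mu'(J^l)}.$$

By (13), (16) and (17),

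$$a_0\ge\Delta/10,\qquad0\le b_0\le1,\qquad a_1\le\zeta,\qquad b_1\ge c.$$

Let $\chi$ be the sum of the entries of $M^{-1}b$, with $\chi=0$ if $r=0$. The enlarged matrix is singular exactly when $b_l=a_l\chi$. If this happened for both $l$, then $\chi\le10/\Delta$ and

$$c\le b_1=a_1\chi\le10\zeta/\Delta=c/2,$$

which is false. So one of the two candidates gives a nonsingular matrix of order $r+1$. Its normalizations are allowed because $\mu'\ge\mu$. □

*Proof of Proposition 4.2* Apply Lemma 4.3 with $r=m+1$. For every $\nu$, the matrix $[\langle w(J_i),\delta_{n_j}\rangle/\rho_i]$ has rank at most $m$. Its limit is therefore singular, a contradiction. □

### 4.3 Main Convergence Results

The first theorem applies to any sequence of approximate projections onto decreasing sublevel sets.

**Theorem 4.1** *Let $K$ be ramp-free, and let $F$ be balanced with constants $\kappa$ and $\sigma$. There is $\Gamma=\Gamma(K,\kappa,\sigma)$ with the following property. Let $z\in\mathscr H$ and $\xi_1\succeq\xi_2\succeq\dots\succeq F(z)$. Suppose that, for every $k\ge1$, we have $F(x^k)\preceq\xi_k$, $\varepsilon_k\ge0$, and*

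$$\langle x^{k-1}-x^k,y-x^k\rangle\le\varepsilon_k\qquad\text{whenever }F(y)\preceq\xi_k.\tag{18}$$

*Then, for all $l\le N$,*

$$\|x^N-x^l\|^2\le\Gamma\Big(\|x^l-z\|^2-\|x^N-z\|^2+4\sum_{k=l+1}^N\varepsilon_k\Big).\tag{19}$$

*If $\sum_k\varepsilon_k<\infty$, then $\{x^k\}$ converges strongly.*

*Proof* We may assume that $z=0$, $F(0)=0$ and $l<N$. Write $F=L+P$ as in Definition 2.1. Fix $\tau>0$ and put

$$v_k:=x^{k-1}-x^k,\qquad\Delta_k:=\|x^{k-1}\|^2-\|x^k\|^2,\qquad\beta_k:=\langle v_k,x^k\rangle+\varepsilon_k.$$

Taking $y=0$ in (18) shows that $\beta_k\ge0$. Define

$$\lambda_k:=\Delta_k+4\varepsilon_k+\tau=\|v_k\|^2+2\beta_k+2\varepsilon_k+\tau.\tag{20}$$

Then $\|v_k\|^2\le\lambda_k$ and $|\Delta_k|\le\lambda_k$. By (18), $2\langle v_k,y\rangle\le2\beta_k<\lambda_k$ whenever $F(y)\preceq\xi_k$.

Let $Y$ be the convex hull of the points $\pm x^n$ with $l<n\le N$. It is compact. Hence the set

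$$\{(F(y)-\xi_k+p,\ 2\langle v_k,y\rangle-s)\mid y\in Y,\ p\in K,\ s\ge0\}$$

is closed. It is also convex, and it does not contain $(0,\lambda_k)$. Strict separation gives $w_k\in K^*$ and $a\ge0$ such that

$$\langle w_k,F(y)-\xi_k\rangle>a\,(2\langle v_k,y\rangle-\lambda_k),\qquad\forall y\in Y.$$

Since $0\in Y$ and $\xi_k\succeq0$, we have $a\neq0$. Dividing by $a$, we may assume that

$$2\langle v_k,y\rangle\le\lambda_k+\langle w_k,F(y)-\xi_k\rangle,\qquad\forall y\in Y.\tag{21}$$

Put $\delta_n:=\xi_n-Lx^n$. Then $\delta_n\succeq P(x^n)\succeq0$. Let $l<k\le n\le N$ and $t\in(0,1]$. Since $0\preceq\xi_n\preceq\xi_k$, (3) gives

$$F(\pm tx^n)-\xi_k=(\pm t\xi_n-\xi_k)\mp t\delta_n+P(\pm tx^n)\preceq\mp t\delta_n+\kappa t^{1+\sigma}\delta_n.$$

Use both signs in (21) and divide by $t$. This yields

$$|2\langle v_k,x^n\rangle+\langle w_k,\delta_n\rangle|\le\kappa t^\sigma\langle w_k,\delta_n\rangle+\lambda_k/t.$$

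Moreover, $\|x^{k-1}-x^n\|^2-\|x^k-x^n\|^2=\Delta_k-2\langle v_k,x^n\rangle$. Taking $t=(\eta/\kappa)^{1/\sigma}$, we see that $x^l,\dots,x^N$ form a $\gamma$-chain with

$$\gamma(\eta)=1+(\kappa/\eta)^{1/\sigma}.$$

Apply Proposition 4.2 and let $\tau\to0$ to obtain (19).

Finally, (20) shows that $\|x^k\|^2-4\sum_{j\le k}\varepsilon_j$ is nonincreasing in $k$. If $\sum_k\varepsilon_k<\infty$, this quantity is bounded below, so it converges. By (19), $\{x^k\}$ is a Cauchy sequence. □

We can now prove the main result.

**Theorem 4.2** *Assume that $K$ is semialgebraic or, more generally, ramp-free. Assume that the $K$-convex map $F$ is a polynomial or, more generally, balanced. Let $\{x^k\}$ be generated by VPPM, UPPM or SDM. Then the following statements are equivalent:*

*a) assumption* (A) *holds;*

*b) $\{x^k\}$ is bounded;*

*c) $\{x^k\}$ converges strongly to a weakly efficient solution of* (1).

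*In that case, VPPM and UPPM satisfy* (2) *for every $z\in S$. Moreover, for these two methods and all $n_0<n_1<\cdots$,*

$$\sum_j\|x^{n_{j+1}}-x^{n_j}\|^2\le\Gamma\operatorname{dist}(x^0,S)^2.\tag{22}$$

*If $F$ is a polynomial, then $\Gamma$ depends only on $K$ and on the degree of $F$.*

*Proof* Proposition 4.1 and Lemma 2.1 reduce the statement to ramp-free cones and balanced maps. Assume (a) and take $z\in S$. By Lemma 3.1, Theorem 4.1 applies with $\xi_k=F(x^k)$. Together with Lemma 3.2, it gives (c).

Clearly (c) implies (b). If (b) holds, then a weak cluster point of $\{x^k\}$ belongs to each of the nested closed convex sets $S_k$. This gives (a).

For the proximal methods $\varepsilon_k=0$, so (19) becomes (2). Summing (2) and minimizing over $z\in S$ gives (22). □

By (22), the proximal iterates move by $\epsilon$ or more over at most $\Gamma\operatorname{dist}(x^0,S)^2/\epsilon^2$ disjoint time intervals, however long these intervals are. The same $\Gamma$ serves for the restrictions of a polynomial problem to all closed subspaces, in particular for all its Galerkin discretizations.

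**Remark 4.1** Polynomial constraints can be included. Let $F$ be a polynomial and let $K$ be semialgebraic. Let $X:=\{x\mid-G(x)\in K'\}$, where $K'$ is another semialgebraic ordering cone and $G$ is a $K'$-convex polynomial. Take $x^0\in X$, and intersect the sets $S_k$ and the feasible sets of the proximal subproblems with $X$. The proofs of Lemmas 3.1 and 3.2 for VPPM and UPPM are unchanged. Theorem 4.1 applies to the map $(F,G)$, the cone $K\times K'$ and $\xi_k=(F(x^k),0)$. Hence Theorem 4.2 holds for these two methods on $X$, with $\Gamma$ depending also on $K'$ and on the degree of $G$. No constraint qualification is needed.

## 5 A Quadratic Counterexample for the Exponential Cone

As in Hundal's example [17] and its variants [3, 21], the sequence below moves slowly along a curve that stays near a sphere and tends weakly to zero. Here the motion is produced by a quadratic objective, using the ramps of $K_{\exp}$.

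Put $e:=(1,0,2)\in\operatorname{int}K_{\exp}$ and $C:=\{w\in K_{\exp}^*\mid\langle w,e\rangle=1\}$.

**Theorem 5.1** *Let $K=K_{\exp}$. There are a separable Hilbert space $\mathscr H$, a $K$-convex polynomial $F:\mathscr H\to\mathbb R^3$ of degree two, and a sequence generated by UPPM with $\alpha_k\to0$, such that* (A) *holds and the sequence converges weakly but not strongly. The same sequence is generated by VPPM with $\alpha_k=1$ and suitable vectors $e^k$.*

*Proof* We construct the sequence first and then fit the objective to it.

*Step 1: the sequence.* Put $a_n:=\exp(n^{1/3})$, $\theta_n:=2a_n$, $\rho_0:=1$, and

$$h_n:=\frac{a_n-a_{n-1}}{1+a_n},\qquad\rho_n:=(1+h_n)\rho_{n-1},\qquad c_n:=\rho_n-\rho_{n-1}.$$

Then $h_n\sim\frac13n^{-2/3}$, and

$$\frac{\rho_n}{1+a_n}=(1-h_n^2)\frac{\rho_{n-1}}{1+a_{n-1}}.$$

So $\rho_n/a_n$ has a finite positive limit. We also have the identity

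$$\rho_k(\tau-a_k)-\rho_{k-1}(\tau-a_{k-1})=c_k(\tau-1-\theta_k).\tag{23}$$

Let $\mathscr H_0:=L^2((1,\infty),\tau^{-5}d\tau)$, and let $\{f_j,g_j\}_{j\ge1}$ be an orthonormal family in $\ell^2$. Define $x^n:=(u_n,y_n)\in\mathscr H_0\times\ell^2$ by

$$u_n(\tau):=\rho_n\max\{\tau-a_n,0\},\qquad y_n:=\frac{f_n}{2n}+\sum_{j>n}\frac{f_j+g_j}j.$$

Then $y_n\to0$ and $\|u_n\|^2=\rho_n^2/(12a_n^2)$, and the supports of the $u_n$ escape to infinity. Hence $x^n$ tends to $0$ weakly but not strongly.

For $x=(u,y)$, define the bounded linear maps

$$Lx:=-(\langle u,1\rangle,\langle u,\tau\rangle,0),\qquad X_n(x):=2n\langle f_n-g_n,y\rangle.$$

We have $|X_n(x)|\le3n\|x\|$. Also, $X_n(x^k)$ equals $1$ if $n=k$ and $0$ otherwise. Integration gives

$$Lx^n=-p_n(1,\theta_n,0),\qquad p_n:=\frac{\rho_n}{12a_n^3}.$$

With the notation of (4), put $w_k:=c_kw(\theta_k)$, $\delta_k:=\delta(\theta_k)$, and

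$$b_{kn}:=\langle x^{k-1}-x^k,x^n\rangle-\langle w_k,Lx^n\rangle.$$

By (23), $\langle u_{k-1}-u_k,u_n\rangle=\langle w_k,Lx^n\rangle$ for $n\ge k$. So only the $\ell^2$ components contribute to $b_{kn}$ in this range, and

$$b_{kn}=0\quad(n>k),\qquad b_{kk}=\frac1{4k^2}.$$

*Step 2: the objective.* For $j<n$, put

$$Q_{jn}=Q_{nj}:=\zeta_{jn}\delta_j,\qquad\zeta_{jn}:=\frac{b_{nj}}{2\langle w_n,\delta_j\rangle}.$$

On the diagonal, put $Q_{nn}:=-Lx^n+s_ne$, where

$$s_n:=\frac{p_n+q_n}{2\exp\theta_n-1-\theta_n}>0,\qquad q_n:=\frac1{8n^2c_n}.$$

Since $\langle w_j,\delta_j\rangle=0$ and $\langle w_n,Lx^n\rangle=c_np_n$, these definitions give

$$2\langle w_k,Q_{kn}\rangle=b_{kn}\qquad\text{for all }k\text{ and }n.\tag{24}$$

Call a sequence *moderate* if it is $O(a_n^r)$ for some $r$, and *negligible* if it is $O(a_n^{-r})$ for every $r$. We use the following facts.

- The sequences $n$, $c_n$, $p_n$, $q_n$ and their reciprocals are moderate, and so is $\max_{j<n}|b_{nj}|$.
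- The tail sums of a negligible sequence are negligible.
- For large $n$ we have $\theta_n-\theta_{n-1}\ge a_n^{1/2}$. Hence $\exp(-(\theta_n-\theta_{n-1})/2)$ is negligible.

By (4), there is a moderate sequence $M_n$ such that, for large $n$,

$$|\zeta_{jn}|\le M_n\exp(\theta_j-\theta_n),\qquad j<n.\tag{25}$$

Also $\|Q_{nn}\|=O(1/a_n)$. It follows that $\sum_{j,n}jn\|Q_{jn}\|<\infty$.

For a large $n_0$ to be chosen below, let $\mathscr H$ be the closed span of $\{x^n\mid n\ge n_0\}$. On $\mathscr H$ define

$$F(x):=Lx+Q(x),\qquad Q(x):=\sum_{j,n\ge n_0}Q_{jn}X_j(x)X_n(x).$$

This is a continuous polynomial of degree two, and $F(x^n)=s_ne$ for $n\ge n_0$.

*Step 3: convexity.* It suffices to show that $Q(x)\in K$ for all $x$. Multiply the inequality

$$2\zeta_{jn}X_jX_n\ge-|\zeta_{jn}|^{1/2}X_j^2-|\zeta_{jn}|^{3/2}X_n^2$$

by $\delta_j\in K$, and sum over $n_0\le j<n$. We get $Q(x)\succeq\sum_{n\ge n_0}R_nX_n(x)^2$, where

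$$R_n:=Q_{nn}-\delta_n\sum_{l>n}|\zeta_{nl}|^{1/2}-\sum_{n_0\le j<n}|\zeta_{jn}|^{3/2}\delta_j.$$

By (25), the first sum is negligible, and so are the first two components of the second sum. The third component of the second sum is at most

$$\exp(-\theta_n)\,M_n^{3/2}\sum_{j<n}\exp\big((\theta_j-\theta_n)/2\big),$$

which is $\exp(-\theta_n)$ times a negligible sequence. Therefore

$$R_n=\big(p_n+\nu_n,\ \ p_n\theta_n+\nu_n',\ \ \exp(-\theta_n)(p_n+q_n+\nu_n'')\big),$$

where $\nu_n$, $\nu_n'$ and $\nu_n''$ are negligible, with bounds independent of $n_0$.

Writing $R_n=(a,b,c)$, we find that $a>0$ for large $n$ and that $b/a-\theta_n$ is negligible. So $a\exp(-b/a)$ equals $\exp(-\theta_n)$ times the sum of $p_n$ and a negligible term. Since $1/q_n$ is moderate, $c\ge a\exp(-b/a)$ for large $n$. Thus, for large $n_0$, all the $R_n$ lie in $K$, and $F$ is $K$-convex.

*Step 4: the iteration.* By (24), for $k>n_0$ and $n\ge n_0$,

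$$\langle w_k,F'(x^k)x^n\rangle=\langle w_k,Lx^n\rangle+2\langle w_k,Q_{kn}\rangle=\langle x^{k-1}-x^k,x^n\rangle.$$

The $x^n$ span a dense subspace of $\mathscr H$, so $F'(x^k)^*w_k=x^{k-1}-x^k$. Hence $x^k$ minimizes the convex function

$$\langle w_k,F(\cdot)\rangle+\tfrac12\|\cdot-x^{k-1}\|^2.\tag{26}$$

Put $\alpha_{k-1}:=1/\langle w_k,e\rangle$, so that $\alpha_k\to0$ and $\alpha_{k-1}w_k\in C$. Then

$$\psi_{F(x^{k-1})}(x)\ge\alpha_{k-1}\langle w_k,F(x)-F(x^{k-1})\rangle.$$

Equality holds at $x=x^k$, because $F(x^k)-F(x^{k-1})$ is a multiple of $e$. Therefore $x^k$ is the UPPM iterate that follows $x^{k-1}$, and we take $x^{n_0}$ as the starting point. Assumption (A) holds because $F(0)=0\preceq s_ne$.

For VPPM, enlarge $n_0$ so that $\langle w_k,e\rangle>\|e\|$ for $k>n_0$. Normalize the points of the segment from $\delta_k$ to $e$. By continuity, one of them is a unit vector $e^{k-1}\in\operatorname{int}K$ with $\langle w_k,e^{k-1}\rangle=1$. The point $x^k$ minimizes (26), and it belongs to $S_{k-1}$ by Lemma 3.1. So it is weakly efficient for the VPPM subproblem with parameter $1$ and vector $e^{k-1}$. □

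## 6 Conclusion

For convex polynomial vector problems with a semialgebraic ordering cone, the classical proximal and steepest descent methods converge strongly whenever their iterates are bounded. The proximal iterates also satisfy a displacement estimate that is independent of the space and of the coefficients. On these problems, the hybrid step of [18] is not needed for strong convergence. For the exponential cone, the unmodified proximal method can fail to converge strongly even when the objective is quadratic.

Three questions are not settled here. First, the constant $\Gamma$ comes from a compactness argument, and we have no explicit bound for it. Second, we do not know whether every cone that is not ramp-free admits a counterexample. Third, the UPPM parameters in Theorem 5.1 tend to zero, and we do not know whether they can be kept constant.
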